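# A Short Proof of the LASSO and Dantzig Selector Equivalence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asif and Romberg showed that, for a sparse signal and an incoherent matrix, LASSO and the Dantzig selector (DS) share a solution path that can be traced in at most $S$ homotopy steps, where $S$ is the sparsity. This paper derives their result from a single elementary inequality. The proof has the same constants and treats noiseless and noisy data together. It needs no dual program, recursive shrinkage procedure, or Neumann series. We also correct the original statement in the case where its sparsity bound holds with equality.**

## I. Introduction

Two convex programs dominate the estimation of sparse signals from linear measurements, and it is useful to know when they give the same answer. Consider the model

$$y=A\bar x+e, \tag{1}$$

in which $A$ is an $M\times N$ matrix with unit-norm columns $a_j$ and $M<N$, the signal $\bar x$ is supported on a set $\Gamma$ with $|\Gamma|\le S$, and $e$ is noise. For a threshold $\tau>0$, LASSO [1] is the program

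$$\text{minimize}\ \ \tau\|x\|_1+\tfrac12\|Ax-y\|_2^2, \tag{2}$$

and DS [2] is the program

$$\text{minimize}\ \ \|x\|_1\ \ \text{subject to}\ \ \|A^T(Ax-y)\|_\infty\le\tau. \tag{3}$$

Let $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$ be the coherence of $A$, which is positive because $M<N$. Throughout the paper we assume that

$$S\le\frac{\delta}{1+\delta}\Big(1+\frac1\mu\Big)\quad\text{for some } 0<\delta\le1. \tag{4}$$

Under (4), Asif and Romberg [3] proved that (2) and (3) have a common path with at most $S$ steps, as long as $\tau$ stays above the noise level. They construct the path by a recursive shrinkage procedure and certify it with the primal and dual optimality conditions of DS, first without noise and then with noise. The procedure succeeds because of their Theorem 1, a bound involving inverse Gram matrices that follows a Neumann series argument of Fuchs [4].

Parts of this picture were known earlier. Donoho and Tsaig [5] obtained the $S$-step property for noiseless LASSO, and James, Radchenko and Lv [6] gave conditions for the two estimates to agree. There are short proofs of equivalence [7] and of monotonicity of the path [8] when $(A^TA)^{-1}$ is diagonally dominant, but that hypothesis requires $M\ge N$.

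Our contribution is a proof of Theorem 1 of [3], together with the equivalence and the $S$-step property, that does not construct the path step by step. One coherence inequality is applied to three vectors:

- the difference between a DS-feasible point and a LASSO solution, which gives the equivalence;
- the difference between minimizers at two thresholds, which gives the $S$-step property and the tolerance to noise;
- the homotopy direction, which gives the Gram matrix bound.

## II. Preliminaries on Thresholding and Coherence

### A. Optimality conditions

Put $G=I-A^TA$. This matrix has zero diagonal, and its other entries have magnitude at most $\mu$. By the subgradient criterion, $x$ solves (2) if and only if, for every $j$,

$$|a_j^T(y-Ax)|\le\tau,\quad\text{with}\quad a_j^T(y-Ax)=\tau\operatorname{sign}(x_j)\ \text{ if } x_j\ne0. \tag{5}$$

Let $\eta_\tau(s)=\operatorname{sign}(s)\max(|s|-\tau,0)$ denote soft thresholding, which is $1$-Lipschitz in each of $s$ and $\tau$. Then (5) can be rewritten as

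$$x_j=\eta_\tau(u_j),\qquad u=x+A^T(y-Ax)=A^Ty+Gx. \tag{6}$$

If the minimization is restricted to vectors supported on $\Gamma$, the same conditions are imposed only for $j\in\Gamma$. All of this remains valid at $\tau=0$.

### B. A coherence inequality

For $t=0$ and $Ah=0$, the next lemma is the null space calculation of Donoho and Elad [9] and Gribonval and Nielsen [10]. Versions with an error term are also familiar, as robust null space properties [11]. The point of the present form is that nothing is assumed outside $T$.

**Lemma 1.** *Let $h\in\mathbb R^N$, $t\ge0$ and $|T|\le S$, and suppose that*

$$|h_j|\le t+|(Gh)_j|\quad\text{for all } j\in T. \tag{7}$$

*Then*

$$\mu\|h_T\|_1\le\delta\,\big(t+\mu\|h_{T^c}\|_1\big). \tag{8}$$

*In particular, if $h$ is supported on $T$, then*

$$\|Gh\|_\infty\le\mu\|h\|_1\le\delta t. \tag{9}$$

*Proof:* Since $|(Gh)_j|\le\mu(\|h\|_1-|h_j|)$, we have $(1+\mu)|h_j|\le t+\mu\|h\|_1$ on $T$. Sum over $T$ and use (4) to get

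$$(1+\delta)\mu\|h_T\|_1\le\delta\,(t+\mu\|h\|_1).$$

Subtracting $\delta\mu\|h_T\|_1$ from both sides gives (8). ■

## III. Sparse Solutions and Homotopy Paths

### A. Sparse solutions

We first compare the two programs at a fixed threshold. Here $y$ can be any vector.

**Lemma 2.** *A solution $x$ of (2) with at most $S$ nonzero entries also solves (3). If $\delta<1$, it is the only solution of either program.*

*Proof:* By (5), $x$ is feasible for (3). Let $x+h$ be any feasible point and put $T=\{j:x_jh_j<0\}$, so that $|T|\le S$. For $j\in T$ and $z_j=\operatorname{sign}(x_j)$,

$$z_ja_j^T(y-Ax)=\tau\ge z_ja_j^T(y-Ax-Ah).$$

Hence $0\le z_ja_j^TAh=-|h_j|-z_j(Gh)_j$, and (7) holds with $t=0$. By (8), $\|h_T\|_1\le\delta\|h_{T^c}\|_1$. Outside $T$ we have $|x_j+h_j|=|x_j|+|h_j|$, so

$$\|x+h\|_1-\|x\|_1\ge\|h_{T^c}\|_1-\|h_T\|_1\ge(1-\delta)\|h_{T^c}\|_1\ge0.$$

Thus $x$ solves (3). If $\delta<1$, equality of the two norms forces $h_{T^c}=0$ and then $h=0$.

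This also gives uniqueness for (2). Its solutions are feasible for (3), and by strict convexity they share the same $Ax$ and therefore the same $\ell_1$ norm. ■

### B. Homotopy paths

As in [4], [12], we now restrict the problem to the true support. For $\tau\ge0$, let $x^\tau$ minimize the objective of (2) among vectors supported on $\Gamma$, and put $u^\tau=A^Ty+Gx^\tau$. A minimizer exists by coercivity when $\tau>0$, and $x^0$ is the oracle least squares estimate.

**Lemma 3.** *For all $\sigma,\tau\ge0$,*

$$\|u^\sigma-u^\tau\|_\infty\le\mu\|x^\sigma-x^\tau\|_1\le\delta|\sigma-\tau|. \tag{10}$$

*Proof:* The vector $h=x^\sigma-x^\tau$ is supported on $\Gamma$, and $Gh=u^\sigma-u^\tau$. For $j\in\Gamma$, (6) gives

$$|h_j|=|\eta_\sigma(u^\sigma_j)-\eta_\tau(u^\tau_j)|\le|\sigma-\tau|+|(Gh)_j|.$$

Now apply (9). ■

The proof allows any choice of minimizers, so the case $\sigma=\tau$ shows that $x^\tau$ is unique. In particular, $x^0=\bar x$ when $e=0$.

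## IV. Equivalence and $S$-Step Recovery

Lemma 3 says that the entries of $u^\tau$ move no faster than the threshold. As $\tau$ decreases, an entry that has risen above the threshold must therefore stay above it. This is the reason for the $S$-step property.

Let $P$ be the orthogonal projection onto the span of the columns of $A_\Gamma$. As in [3], we measure the noise by a number $\rho$ with

$$\|A_{\Gamma^c}^T(I-P)e\|_\infty\le\rho. \tag{11}$$

For noiseless data we take $\rho=0$.

Part (a) below is Theorem 1 of [3], with a necessary correction when (4) is an equality (see Section V). Parts (b) and (c) are the conclusions that [3] draws from that theorem and its three lemmas.

**Theorem 1.** *Assume (1), (4) and (11).*

*(a) Let $|\Lambda|\le S$ and $z\in\{\pm1\}^\Lambda$. Put $Y_\gamma=A_\Lambda^Ta_\gamma$ for $\gamma\notin\Lambda$, and $Y_\gamma=A_\Lambda^Ta_\gamma-\mathbf 1_\gamma$ for $\gamma\in\Lambda$, where $\mathbf 1_\gamma$ is the coordinate vector at $\gamma$. Then $A_\Lambda$ has full column rank and*

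$$\max_{1\le\gamma\le N}\big|\langle(A_\Lambda^TA_\Lambda)^{-1}Y_\gamma,z\rangle\big|\le\delta. \tag{12}$$

*The inequality is strict if (4) is strict.*

*(b) If $\tau>0$ and $(1-\delta)\tau\ge\rho$, then $x^\tau$ solves both (2) and (3). It is the unique solution of both if $\delta<1$ or if (4) is strict.*

*(c) Each $|x^\tau_j|$ is nonincreasing in $\tau$. As $\tau$ decreases to any $\tau_*\ge0$, the path from $0$ to $x^{\tau_*}$ consists of at most $|\operatorname{supp}x^{\tau_*}|\le S$ line segments.*

*Proof:* (a) If $h$ is supported on $\Lambda$ and $Ah=0$, then $h=Gh$, and (9) with $t=0$ gives $h=0$. So $A_\Lambda$ has full column rank. Let $v$ be $(A_\Lambda^TA_\Lambda)^{-1}z$ extended by zeros. On $\Lambda$ we have $v=z+Gv$, so (9) with $t=1$ gives $\|Gv\|_\infty\le\delta$. This is (12), because the inner product there equals $a_\gamma^TAv-v_\gamma=-(Gv)_\gamma$. If (4) is strict, apply the result with a slightly smaller $\delta$.

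(b) For $j\notin\Gamma$ we have $u^0_j=a_j^T(y-Ax^0)=a_j^T(I-P)e$. By (10) and (11),

$$|u^\tau_j|\le\rho+\delta\tau\le\tau.$$

So (6) holds outside $\Gamma$ as well, and $x^\tau$ solves (2). Lemma 2 shows that it solves (3), and gives uniqueness when $\delta<1$. If $\delta=1$ and (4) is strict, then $\rho=0$, and we can decrease $\delta$ without losing any hypothesis.

(c) For $j\in\Gamma$, the quantity $|x^\tau_j|=\max(|u^\tau_j|-\tau,0)$ is nonincreasing by (10), since $\delta\le1$. It vanishes for $\tau\ge\|A^Ty\|_\infty$, where the zero vector satisfies (5). By continuity, $x^\tau_j$ is nonzero exactly on an interval $[0,\tau_j)$, possibly empty, and has constant sign there.

The points $\tau_j>\tau_*$ correspond to the nonzero entries of $x^{\tau_*}$. They divide the range from $\tau_*$ up to the largest of them into at most $|\operatorname{supp}x^{\tau_*}|$ intervals. Inside each interval the support $\Lambda$ and the signs $z$ are fixed, and (5) gives

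$$x^\tau_\Lambda=(A_\Lambda^TA_\Lambda)^{-1}(A_\Lambda^Ty-\tau z),$$

which is affine in $\tau$. ■

**Remark.** *For noiseless data, the common path runs over all $\tau>0$ and ends at $\bar x$. Each segment requires a bounded number of products with $A$ and $A^T$, and each entering column requires one update of a factorization of $A_\Lambda^TA_\Lambda$. This gives the total cost $O(SMN)$ stated in [3].*

## V. Discussion

In [3], inequality (12) is stated as strict even when (4) is an equality. This cannot hold in general: take $S=1$, $\delta=\mu$, and let $\Lambda$ index one of two columns attaining the coherence. The left side of (12) is then exactly $\delta$.

Our proof identifies all the exceptions. Suppose $|(Gv)_\gamma|=\delta$. Every step in Lemma 1 must then be tight, so $|\Lambda|=S$, (4) is an equality, and

$$|v_j|=\Big|z_j+\sum_{i\ne j}G_{ji}v_i\Big|=1+\mu\sum_{i\ne j}|v_i|\qquad(j\in\Lambda).$$

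It follows that $\operatorname{sign}(v_j)=z_j$ and that $G_{ij}=\mu z_iz_j$ for distinct $i,j\in\Lambda$. The equality $|(Gv)_\gamma|=\mu\|v\|_1$ then forces $\gamma\notin\Lambda$ and $G_{\gamma j}=\epsilon\mu z_j$ on $\Lambda$, for a single sign $\epsilon$. In other words, the $S+1$ vectors $\epsilon a_\gamma$ and $z_ja_j$ ($j\in\Lambda$) have all pairwise inner products equal to $-\mu$.

Conversely, this configuration and equality in (4) give $v_\Lambda=z/(1-(S-1)\mu)$ and $|(Gv)_\gamma|=\delta$. We have therefore proved the strict inequality of [3] in every case in which it is true.

Part (b) leaves out uniqueness only when $S=\frac12(1+1/\mu)$, and there it can fail. Take three unit vectors with pairwise inner products $-1/3$, and let $y=a_1+a_2$ and $0<\tau<2/3$. Then

$$x^\tau=(1-\tfrac32\tau)(1,1,0),\qquad A^T(y-Ax^\tau)=\tau(1,1,-1).$$

For small $s>0$, subtracting $s(1,1,2)$ preserves the $\ell_1$ norm and changes the residual correlations to $(\tau,\tau,-\tau+4s/3)$. The new point solves DS but violates (5), so it does not solve LASSO. To obtain $M<N$, append the four unit vertices of a regular tetrahedron in an orthogonal copy of $\mathbb R^3$.

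The ingredients of the proof are classical. The fixed point equation (6) underlies iterative soft thresholding [13], whose iterates Maleki [14] analyzed through coherence. Lipschitz dependence of LASSO on its parameter is studied in [15]. Part (a) by itself can also be deduced quickly from Varah's bound for diagonally dominant matrices [16]. The main simplification lies in Lemmas 2 and 3, which apply the coherence inequality directly to differences of vectors; we are not aware of an earlier proof along these lines. With them, the equivalence and the $S$-step property no longer depend on (12).

Finally, [3] also formulates conditional lemmas for "shrinkable" signals, which may apply to particular signals when (4) fails. We neither use nor reprove those lemmas.
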